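# A note on when the differential entropy is as hard to estimate as the density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard bound for plug-in entropy estimators transfers the rate of a density estimator to the entropy. We ask whether this rate can be optimal. We consider mixtures of a wrapped $\alpha$-stable law on the $d$-dimensional torus, observed with additional noise of the same index and of known scale. For $d\ge1$, $0<\alpha\le2$ and the mean $\mathbb L_p$ error, $p\ge1$, we determine the minimax exponent for the entropy and attain it adaptively. It equals the exponent for the density if and only if $\alpha>1$. In the Gaussian case on the circle, we determine the minimax risk up to a factor $1+o(1)$ and attain it with a non-adaptive plug-in estimator.

**Keywords:** entropy; deconvolution; plug-in estimator; exact minimax risk; theta function

**Classification:** 62G05, 62G20, 62C20

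## 1. Introduction

The differential entropy of a probability density $f$ on $[0,1]^d$ is
$$H(f)=-\int_{[0,1]^d}f(x)\log f(x)\,dx .$$
The simplest way to estimate it is to substitute an estimator of $f$. For densities bounded away from zero and infinity, [Chesneau *et al.* (2017), Proposition 2.1] shows that such an estimator inherits the $\mathbb L_{2p}$ rate of the density estimator. That bound holds in any statistical model, and its authors name the convolution model as a possible application.

With direct observations of a smooth density, the entropy can be estimated much faster than this; see [Birgé and Massart (1995)], [Laurent (1996)] and, for densities that may vanish, [Han *et al.* (2020)]. In the convolution model, the integral of $f^2$ is likewise easier to estimate than $f$ [Butucea (2007)]. One may therefore suspect that the general bound always loses a power of $n$. This note asks: *is there a natural model in which no entropy estimator improves on its exponent?*

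We show that Gaussian mixtures observed with Gaussian noise form such a model. The closest results we know concern the density itself ([Efromovich (1997)], [Butucea and Tsybakov (2008)]), linear functionals ([Butucea and Comte (2009)], [Pensky (2017)]) and the quadratic functional [Butucea (2007)]. The entropy of a Gaussian mixture is estimated at the parametric rate in [Goldfeld *et al.* (2020)], but from a sample of the mixing law. Our observations are instead noisier than the variable whose entropy is sought.

We prove two theorems. The first treats wrapped $\alpha$-stable mixtures on the torus, with noise of the same index. If the minimax rate for the density is $n^{-\rho+o(1)}$, the rate for the entropy is $n^{-\min(1/2,\gamma\rho)+o(1)}$. Here $\gamma=2$ for $\alpha<1$ and $\gamma=1$ for $\alpha>1$. For $\alpha=1$, the value of $\gamma$ is given by the width of a zero-free complex tube. The reason is that $\log f$, unlike $f$, is singular at the complex zeros of $f$.

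The second theorem gives the minimax risk, with its exact constant, for $\alpha=2$ and $d=1$. The least favorable mixing laws are at a small, precisely determined distance from a point mass. Near a point mass, $\log f$ has its largest high Fourier coefficients, but positivity of the mixing law reveals frequencies that the noise hides. The constant balances these two effects.

Section 2 describes the model. Sections 3 and 4 present the two estimators and the two theorems. All proofs are in Section 5.

## 2. A second-order bound

### 2.1 Notations and assumptions

We identify $[0,1]^d$ with the torus and set $e_k(x)=e^{2\pi ik\cdot x}$ for $k\in\mathbb Z^d$. The Fourier coefficients of a function $h$ and of a measure $\mu$ are $h_k$ and $\mu_k$. Those of $\log f$ are $\ell_k$. We fix $1\le p<\infty$ and write $\|W\|_p=(\mathbb E|W|^p)^{1/p}$ for random variables. The positive constants $c,C$ may change from line to line and depend on neither $n$ nor $f$.

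Fix $0<\alpha\le2$. For $t>0$, the wrapped isotropic stable density
$$\vartheta_t=\sum_{k\in\mathbb Z^d}e^{-t|k|^\alpha}e_k$$
is continuous and positive. Let $a,b>0$. We assume:

**(A1):** $f$ belongs to $\mathcal F_a=\{\vartheta_a*\mu;\ \mu\text{ a probability measure on the torus}\}$.

**(A2):** We observe $Y_i=X_i+U_i$ modulo $1$, for $i=1,\dots,n$. All the $X_i,U_i$ are independent, $X_i$ has density $f$, and $U_i$ has the known density $\vartheta_b$.

Thus $Y_i$ has density $g=\vartheta_{a+b}*\mu$, and $c_*\le f\le C_*$ with $c_*=\min\vartheta_a$ and $C_*=\max\vartheta_a$. For $\alpha=2$, the problem is to estimate the entropy of Brownian particles at time $a$ from their positions at time $a+b$, in a suitable time unit. The minimax risks are
$$R_n=\inf_{\hat H}\sup_{f\in\mathcal F_a}\|\hat H-H(f)\|_p,\qquad R_n^*=\inf_{\hat f}\sup_{f\in\mathcal F_a}\big\|\,\|\hat f-f\|_{\mathbb L_2}\big\|_p .$$

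### 2.2 An auxiliary result

For a real function $h\in\mathbb L_2$, put $H(h)=-\int_{\{h>0\}}h\log h$. We use the standard expansion of the entropy in the following form.

**Proposition 2.1.** *Let $f$ be a density with $c_*\le f\le C_*$, and let $h\in\mathbb L_2$ be real with $\int h=1$. Then*
$$\Big|H(h)-H(f)+\sum_k(h_k-f_k)\ell_{-k}\Big|\le C\|h-f\|_{\mathbb L_2}^2 .$$

Any gain over the density rate must therefore come from the decay of $\ell_k$.

## 3. An adaptive thresholding estimator

Let $\lambda_n=\log n/\sqrt n$ and $\hat g_k=n^{-1}\sum_i\overline{e_k(Y_i)}$. We consider the hard thresholding estimator
$$\hat f=1+\sum_{k\ne0,\ e^{b|k|^\alpha}\le\sqrt n}e^{b|k|^\alpha}\hat g_k\mathbf 1_{\{|\hat g_k|\ge2\lambda_n\}}e_k. \tag{3.1}$$
It depends on neither $a$ nor $p$.

For $\alpha=1$ and $y\in\mathbb R^d$ with $|y|<a$, let $\vartheta_a(x;y)=\sum_ke^{-a|k|+k\cdot y}e_k(x)$ be the analytic continuation of $\vartheta_a$. Let $y_*$ be the largest $r\le a$ such that $\operatorname{Re}\vartheta_a(x;y)>0$ for all $x$ and all $|y|<r$. We will check that $y_*=a$ if $d=1$, and that $0<y_*<a$ if $d\ge2$.

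**Theorem 3.1.** *Suppose that* **(A1)** *and* **(A2)** *hold. Set*
$$\rho=\frac a{2(a+b)},\qquad \gamma=\begin{cases}2&\text{for }\alpha<1,\\ 1+y_*/a&\text{for }\alpha=1,\\ 1&\text{for }\alpha>1.\end{cases}$$
*Then*
$$R_n^*=n^{-\rho+o(1)},\qquad R_n=n^{-\min(1/2,\gamma\rho)+o(1)} .$$
*These exponents are attained by $\hat f$ in (3.1), even in the supremum norm, and by $H(\hat f)$.*

The bound of [Chesneau *et al.* (2017)] gives $n^{-\rho+o(1)}$ here. Since $\rho<1/2$, its exponent is optimal if and only if $\alpha>1$.

**Remark 3.1.** The proof of the upper bound, with $f$ in place of $\log f$, shows that $\int\hat f^2$ estimates $\int f^2$ at the rate $n^{-\min(1/2,2\rho)+o(1)}$ for every $\alpha$. For Gaussian mixtures with $b\le a$, the quadratic functional thus has the parametric exponent. The entropy does not have it for any $b>0$.

## 4. The exact risk in the Gaussian case

In this section $d=1$, $\alpha=2$ and $n$ is large. We identify the torus with the unit circle through $z=e^{2\pi ix}$, and $m$ denotes its uniform probability measure.

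### 4.1 The constants

Put $G_t=\prod_{j\ge1}(1-e^{-2jt})$ and
$$K=\Big\lfloor\sqrt{\frac{\log(n\log n)}{2(a+b)}}\Big\rfloor .$$
Define
$$S_n=\sqrt{\frac{2G_{a+b}}n}\,\frac{e^{bK^2-aK}}K,\qquad A_n=\frac{4G_a^2}{K^2}e^{-aK(K+1)},\qquad B_n=\frac{4G_a^2}{K^2}e^{-a(K+1)(K+2)} .$$

Let $Z$ be standard normal. The minimax risk for a bounded normal mean (see, e.g., [Bickel (1981)] for $p=2$) is
$$M(\tau)=\inf_\psi\sup_{|s|\le\tau}\|\psi(s+Z)-s\|_p .$$
It is nondecreasing, with $M(\tau)\le\tau$, $M(\tau)\sim\tau$ as $\tau\to0$, and $M(\tau)\to M(\infty)=\|Z\|_p$ as $\tau\to\infty$. Rescaling and adding noise give $M(x\tau)\le xM(\tau)$ for $x\ge1$, so $M$ is $1$-Lipschitz. We set
$$r_n=\begin{cases}\displaystyle\sup_{x>0}e^{-x}\|S_nZ+xB_n\|_p&\text{if }A_n\ge S_n\log K\quad\text{(regime I)},\\[2mm] \displaystyle\sup_{x>0}e^{-x}S_nM(xA_n/S_n)&\text{otherwise}\quad\text{(regime II)}.\end{cases}$$

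### 4.2 The estimator

Write $q=e^{-a}$, $Q=e^{-(a+b)}$ and $\sigma_n=Q^{-K^2}\sqrt{G_{a+b}/(2n)}$. Define
$$P(u)=\prod_{j\ge0}(1-q^{2j}u),\qquad V(u)=\prod_{j\ge1}(1+Q^{2j-1}u).$$
On the circle, expand $P(u)^2=\sum_{j\ge0}c_ju^j$ and $|P(u)|^2=\sum_{j\in\mathbb Z}d_ju^j$. Both sequences decay exponentially, and $c_0=1$.

*Pilot step.* With $n_0=\lfloor n/K\rfloor$, put $\tilde\mu_k=Q^{-k^2}n_0^{-1}\sum_{i\le n_0}Y_i^{-k}$ for $|k|<K$. We compute the following quantities from these estimates.

- $\hat v$ minimizes $\check D(v)=\sum_{|j|<K}d_jv^j\tilde\mu_j$ over $|v|=1$.
- $\hat D$ is the smallest multiple of $K^{-2}$ that is at least $K^{-2}+\max(0,\check D(\hat v))$.
- $\hat m=-\sum_{j=1}^Kc_j\hat v^{-j}\tilde\mu_{K-j}$.
- $\omega=\check\ell_K/|\check\ell_K|$, where $\check\ell_K$ is the $K$-th Fourier coefficient of $\log\max(\check f,c_*)$ and $\check f=\sum_{|k|<K}q^{k^2}\tilde\mu_kz^k$. We take $\omega=1$ if $\check\ell_K=0$.

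*Main step.* Let
$$T=\frac{Q^{-K^2}}{n-n_0}\sum_{i>n_0}\frac{Y_i^{-K}}{V(\hat v/Y_i)} .$$
In regime I, put
$$\tilde\mu_K=T,\qquad \tilde\mu_{K+1}=-\sum_{j=1}^{K+1}c_j\hat v^{-j}\tilde\mu_{K+1-j}.$$
In regime II, put $\tau=\hat D/\sigma_n$ and
$$\tilde\mu_K=\hat m+\sigma_n\omega\,\psi_\tau\big(\operatorname{Re}(\bar\omega(T-\hat m))/\sigma_n\big),\qquad\tilde\mu_{K+1}=0 .$$

Here $\psi_\tau$ is a smoothed near-minimax rule. With $\epsilon_n=1/\log K$, choose a rule $\psi$ with values in $[-\tau,\tau]$ whose maximal risk over $|s|\le\tau$, at noise level $(1+\epsilon_n^2)^{1/2}$, is at most $(1+\epsilon_n)M(\tau)$. Such a rule exists by rescaling. Let $\psi_\tau(y)=\mathbb E\psi(y+\epsilon_nZ)$. By Jensen's inequality, $\psi_\tau$ has maximal risk at most $(1+\epsilon_n)M(\tau)$ at noise level $1$. Its Lipschitz constant is at most $\tau/\epsilon_n$.

Finally, set $\tilde\mu_{-k}=\overline{\tilde\mu_k}$ and $\tilde f=\sum_{|k|\le K+1}q^{k^2}\tilde\mu_kz^k$. This estimator depends on $a$, $b$ and $p$.

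**Theorem 4.1.** *Suppose that* **(A1)** *and* **(A2)** *hold with $d=1$ and $\alpha=2$. Then, as $n\to\infty$,*
$$R_n\sim\sup_{f\in\mathcal F_a}\|H(\tilde f)-H(f)\|_p\sim r_n\asymp\min(S_n,A_n)+B_n .$$

In particular,
$$R_n\sim\begin{cases}A_n/e&\text{if }S_n\gg A_n,\\ \|Z\|_pS_n&\text{if }B_n\ll S_n\ll A_n,\\ B_n/e&\text{if }S_n\ll B_n.\end{cases}$$
The risk passes through all three phases between consecutive jumps of $K$. This oscillation largely cancels in the comparison with the density.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1,*
$$\frac{R_n}{R_n^*}=\exp\Big(-a\sqrt{\frac{\log n}{2(a+b)}}+O(\log\log n)\Big).$$

**Remark 4.1.** Several ingredients are classical. The weight $1/V$ and the polynomials in the lower bound come from Szegő's extremal problem. The use of $\hat m$ and $\hat D$ reflects the fact that, given its lower moments, the next moment of a positive measure lies in a disc. See [Simon (2005)] for both. That positivity can restore unobserved frequencies is the theme of [Donoho *et al.* (1992)]. The step specific to the entropy is Lemma 5.2 together with (5.4): the distance of a complex zero of $f$ from a critical circle controls both $\ell_k$ and the radius of this disc.

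## 5. Proofs

**Proof of Proposition 2.1.** Let $\Delta=\mathbf 1_{\{h>0\}}h\log h-f\log f-(1+\log f)(h-f)$. Where $h>0$,
$$0\le\Delta=h\log(h/f)-(h-f)\le(h-f)^2/f .$$
Where $h\le0$, we have $|h-f|\ge c_*$, so $|\Delta|\le C(h-f)^2$. Integrate, using $\int(h-f)=0$ and Parseval's identity. □

### 5.1 The minimax exponent

We first check the claims about $y_*$, for $\alpha=1$. Continuity gives $y_*>0$. If $d=1$, then $\operatorname{Re}\vartheta_a(\cdot\,;y)=(\vartheta_{a-y}+\vartheta_{a+y})/2>0$, so $y_*=a$.

For $d\ge2$, Poisson summation and analytic continuation show that $\vartheta_a(x;y)$ is a positive constant times
$$\sum_{k\in\mathbb Z^d}\Big(a^2+\sum_{j=1}^d\big(2\pi(x_j+k_j)-iy_j\big)^2\Big)^{-(d+1)/2}.$$
Take $y=(a-\eta,0,\dots,0)$ and $2\pi x=(\eta\tan\theta,0,\dots,0)$, where $\theta=4\pi/(3(d+1))<\pi/2$. As $\eta\downarrow0$, the term $k=0$ has modulus tending to infinity and argument tending to $2\pi/3$. The sum of the other terms stays bounded. Hence $y_*<a$.

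**Lemma 5.1.** *Let $\beta=(\gamma-1)a$.*

*(i) If $\beta'=0$ or $0<\beta'<\beta$, then $|\ell_k|\le Ce^{-\beta'|k|^\alpha}$ uniformly on $\mathcal F_a$.*

*(ii) If $\beta<a$ and $\epsilon>0$, there is $f=\vartheta_a*\mu$, with $\mu\ge c\,dx$, having the following property. For every large $N$, some $k$ satisfies $N\le|k|\le(1+\epsilon)N$ and $|\ell_k|\ge e^{-(\beta+\epsilon)N^\alpha}$.*

**Proof.** *Case $\alpha>1$.* Here $\beta=0$, and (i) is clear. For (ii), take $f=|1+re^{2\pi ix_1}|^2/(1+r^2)$ with $r=e^{-a}/4$. Its mixing density is at least $1/2$, and $|\ell_{(j,0,\dots,0)}|=r^j/j$ for $j\ge1$.

*Case $\alpha<1$.* Only (i) is needed, and we use Gelfand's proof of the Wiener–Lévy theorem. The norm $\sum_k|h_k|e^{\beta'|k|^\alpha}$ defines a Banach algebra. The weight is subexponential, so every character has modulus one on each $e_k$ and is a point evaluation. Thus each $f\in\mathcal F_a$ has its spectrum in $[c_*,C_*]$.

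Since $\beta'<a$, the set $\mathcal F_a$ is compact in this algebra. The resolvents are therefore uniformly bounded on a fixed contour around $[c_*,C_*]$ in the right half-plane. Cauchy's formula bounds the norm of $\log f$.

*Case $\alpha=1$.* For $|y|\le\beta'<y_*$, the continuation $\int\vartheta_a(x-u;y)\,d\mu(u)$ of $f$ is uniformly bounded and has real part at least $c$. Its principal logarithm is holomorphic and uniformly bounded. Shifting the contour gives $|\ell_k|e^{k\cdot y}\le C$, which proves (i).

For (ii) we have $y_*<a$. By compactness, $\operatorname{Re}\vartheta_a(x_0;y_0)=0$ for some $x_0$ and some $|y_0|=y_*$. Since $\vartheta_a(-x;y)=\overline{\vartheta_a(x;y)}$, the mixture with $\mu=(\delta_{x_0}+\delta_{-x_0})/2$ has the following property: the function $w\mapsto\sum_kf_ke^{wk\cdot y_0/y_*}$ vanishes at $w=y_*$ and is positive at $w=0$.

Fix $0<\epsilon'<\min(\epsilon,\epsilon y_*/2,a-y_*)$. By Hurwitz's theorem, a zero close to $y_*$ persists if we mix $\mu$ with a small multiple of $dx$ and replace $y_0/y_*$ by a nearby direction $\nu/|\nu|$, $\nu\in\mathbb Z^d$. For the resulting $f$, the function $\Phi(z)=\sum_kf_kz^{k\cdot\nu}$ is positive on the unit circle and has a zero with $1<|z|<e^{(y_*+\epsilon')/|\nu|}$.

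Let $z_1,\dots,z_J$ be its zeros of smallest modulus $r>1$, with multiplicities $n_i$. The Fourier coefficients of $\log\Phi$ are $L_j=\sum_{k\cdot\nu=j}\ell_k$. The residue theorem applied to $\Phi'/\Phi$ gives
$$jL_j=-\sum_{i=1}^Jn_iz_i^{-j}+o(r^{-j}).$$
The Vandermonde matrix of the $r/z_i$ is invertible. Hence, among any $J$ consecutive large integers, one satisfies $|L_j|\ge cr^{-j}/j$. For large $N$ we thus find $j\in[|\nu|N,|\nu|N+J]$ with $|L_j|\ge e^{-(y_*+\epsilon')N}$.

Every $k$ in the sum $L_j$ has $|k|\ge N$. By (i), those with $|k|>(1+\epsilon)N$ contribute $O(e^{-(1+\epsilon/2)y_*N})=o(|L_j|)$. There are $O(N^d)$ other terms, and (ii) follows. □

**Proof of Theorem 3.1.** Define $N$ by $N^\alpha=\log n/(2(a+b))$.

*Upper bounds.* By Hoeffding's inequality, $|\hat g_k-g_k|\le\lambda_n$ for all frequencies in (3.1), outside an event whose probability is smaller than any power of $n$. That event can be ignored, since $\|\hat f\|_\infty\le n$ for large $n$. Considering the retained, discarded and out-of-range coefficients separately gives
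$$|\hat f_k-f_k|\le e^{b|k|^\alpha}\min\big(3\lambda_n,e^{-(a+b)|k|^\alpha}\big)\quad\text{for all }k .$$
Splitting the sum at $|k|=N$, we get, for $\beta'\ge0$,
$$\sum_k|\hat f_k-f_k|e^{-\beta'|k|^\alpha}\le n^{-\min\{1/2,\ (a+\beta')/(2(a+b))\}+o(1)} .$$
The choice $\beta'=0$ gives $\|\hat f-f\|_\infty\le n^{-\rho+o(1)}$. The remainder in Proposition 2.1 is thus at most $n^{-2\rho+o(1)}$. Lemma 5.1(i), with $\beta'\uparrow\beta$ (or $\beta'=0$ if $\beta=0$), gives the bound for $H(\hat f)$.

*Lower bounds.* If two observation densities differ uniformly by $O(n^{-1/2})$, their $\chi^2$ divergence is $O(1/n)$. The minimax risk is then at least a constant times the distance between the two targets [Tsybakov (2009), Chapter 2]. This applies to the pair
$$\mu\ge c\,dx,\qquad \mu'=\mu+c\operatorname{Re}(\omega e_k)\,dx,\qquad |k|\ge N,\quad|\omega|=1 .$$
Taking $\mu=dx$ and $|k|=\lceil N\rceil$ gives $R_n^*\ge n^{-\rho+o(1)}$ and $R_n\ge n^{-2\rho+o(1)}$.

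If $\beta<a$, take $\mu$ and $k$ from Lemma 5.1(ii) with $\epsilon<a-\beta$, and let $\omega=\ell_k/|\ell_k|$. By Proposition 2.1, the entropies differ by at least
$$ce^{-a|k|^\alpha}|\ell_k|-Ce^{-2a|k|^\alpha}\ge n^{-\gamma\rho-O(\epsilon)} .$$
Finally, the mixing densities $1+t\cos(2\pi x_1)$ with $t=1/2$ and $t=1/2+n^{-1/2}$ give $R_n\ge cn^{-1/2}$. □

### 5.2 The zeros of a Gaussian mixture

From now on $d=1$ and $\alpha=2$. The density $f$ extends to $\mathbb C\setminus\{0\}$ as
$$F(z)=\int\Theta(z/w)\,d\mu(w),\qquad\Theta(z)=\sum_kq^{k^2}z^k .$$
Jacobi's triple product formula reads
$$\Theta(z)=G_a\prod_{j\ge1}(1+q^{2j-1}z)(1+q^{2j-1}/z).$$
It gives $\vartheta_{a+b}=G_{a+b}|V|^2$ on the circle, and
$$\Theta(-qu)=G_a(1-1/u)\prod_{j\ge1}(1-q^{2j}u)(1-q^{2j}/u). \tag{5.1}$$

For $|v|=1$, put
$$D(\mu,v)=\int|P(v/w)|^2\,d\mu(w)=\sum_jd_jv^j\mu_j .$$
On the circle, $\operatorname{Re}(1-1/u)=|1-u|^2/2$. Hence (5.1) yields
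$$\operatorname{Re}F(-qv)=\tfrac12G_aD(\mu,v). \tag{5.2}$$
Since $|P(u)|\asymp|1-u|$ on the circle, every fixed Lipschitz function $h$ satisfies
$$\int h(v/w)\,d\mu(w)=h(1)+O\big(\sqrt{D(\mu,v)}\big). \tag{5.3}$$
Also, for every $k$,
$$\Big|\sum_{j\ge0}c_jv^{-j}\mu_{k-j}\Big|=\Big|\int w^{-k}P(w/v)^2\,d\mu(w)\Big|\le D(\mu,v). \tag{5.4}$$

**Lemma 5.2.** *Let $\kappa=2G_a^2$. There is $\delta>0$ such that the following holds, uniformly in $\mu$ and $k\ge1$. The function $F$ has at most one zero, counted with multiplicity, in $qe^{-\delta}<|z|\le1$. If this zero exists, it has the form $\zeta=-qve^{-\eta}$ with $|v|=1$ and $\eta\ge0$, and*
$$k\ell_{-k}=-\zeta^k+O(q^ke^{-\delta k}),\qquad D(\mu,v)=\kappa\eta+O(\eta^{3/2}).$$
*Otherwise $k\ell_{-k}=O(q^ke^{-\delta k})$.*

**Proof.** The harmonic function $\operatorname{Re}F$ is positive on $|z|=1$ and, by (5.2), nonnegative on $|z|=q$. It is therefore positive on $q<|z|\le1$. By (5.2), a zero at $-qv$ forces $\mu=\delta_v$. In that case (5.1) shows that the zero is simple and is the only one on $|z|=q$.

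The map $\mu\mapsto F$ is continuous from the weak topology to that of locally uniform convergence. By the argument principle, each measure therefore has a neighborhood and a number $\delta'>0$ with two properties. Throughout the neighborhood, $|F|$ is bounded below on $|z|=qe^{-\delta'}$, and $F$ has at most one zero in $qe^{-\delta'}<|z|\le1$. Take a finite subcover, and let $\delta$ be the smallest $\delta'$. Moving the contour in
$$-k\ell_{-k}=\frac1{2\pi i}\oint_{|z|=1}z^k\frac{F'(z)}{F(z)}\,dz$$
to $|z|=qe^{-\delta'}$ gives the statements on $\ell_{-k}$.

If $F(\zeta)=0$, Taylor's formula gives
$$F(-qv)=\eta\,(zF')(-qv)+O(\eta^2).$$
By (5.2), it follows that $D(\mu,v)=O(\eta)$. By (5.1), $(z\Theta')(-q)=G_a^3$, so (5.3) gives $(zF')(-qv)=G_a^3+O(\sqrt\eta)$. Taking real parts and using (5.2) again completes the proof. □

### 5.3 The exact risk

Set $w_k=2q^{k^2+k}/k$. The definitions give
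$$S_n=w_K\sigma_n,\qquad A_n=\frac{\kappa w_K}K,\qquad B_n\sim\frac{\kappa w_{K+1}}K,$$
$$\sigma_n\le CK,\qquad Q^{(K+1)^2}\le\frac C{K\sqrt n}. \tag{5.5}$$
The properties of $M$ give $r_n\asymp\min(S_n,A_n)+B_n$. In particular, $r_n=n^{-\rho+o(1)}$, and $r_n\ge cA_n/\log K$ in regime II. Since $S_n\le CK^2A_n$, quantities of order $e^{-cK}(S_n+B_n)$ or $n^{-2\rho+o(1)}$ are $o(r_n)$. We call such quantities negligible.

**Proof of Theorem 4.1: upper bound.** All estimates below are uniform in $\mu$.

Let $\eta_\mu=\min(\eta,\delta/2)$ if the zero in Lemma 5.2 exists, and $\eta_\mu=\delta/2$ otherwise. Put $x=K\eta_\mu$. The lemma gives $|\ell_k|\le Cq^k/k$ for all $k\ge1$, and
$$2q^{k^2}|\ell_k|\le(1+o(1))w_ke^{-x}\quad(k=K,K+1),\qquad \min_vD(\mu,v)\le\kappa\eta_\mu+C\eta_\mu^{3/2}. \tag{5.6}$$

*The pilot sample.* By Hoeffding's inequality, outside an event whose probability is smaller than any power of $n$,
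$$|\tilde\mu_k-\mu_k|\le Q^{-k^2}\frac{\log n}{\sqrt{n_0}}\le Ce^{-cK}\qquad(|k|<K). \tag{5.7}$$
That event is harmless because $\|\tilde f\|_\infty\le n^C$. We condition on a pilot sample satisfying (5.7). Then $\sup_v|\check D(v)-D(\mu,v)|\le Ce^{-cK}$, so
$$D(\mu,\hat v)+\tfrac12K^{-2}\le\hat D\le\min_vD(\mu,v)+3K^{-2}. \tag{5.8}$$
By (5.4), (5.7) and (5.8), $|\mu_K-\hat m|\le\hat D$. By (5.6) and (5.8),
$$K\hat D\le\kappa x+C\big(x^{3/2}K^{-1/2}+K^{-1}\big). \tag{5.9}$$
Moreover $\|\check f-f\|_\infty\le n^{-\rho+o(1)}$, whence
$$\big|\ell_K-|\ell_K|\omega\big|\le2|\check\ell_K-\ell_K|\le n^{-\rho+o(1)}. \tag{5.10}$$

*The statistic $T$.* Expand $1/V$ in its absolutely convergent power series, whose constant term is $1$. By (5.5),
$$\mathbb ET-\mu_K=O\big(Q^{(K+1)^2-K^2}\big)=O(\sigma_n/K).$$
Hoeffding's inequality bounds each moment norm of $T-\mu_K$ by $C\sigma_n$.

Expanding $1/V^2$ as well gives
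$$\operatorname{Var}\Big(\operatorname{Re}\frac{\bar\omega Y^{-K}}{V(\hat v/Y)}\Big)=\tfrac12\mathbb E|V(\hat v/Y)|^{-2}+O(e^{-cK}).$$
The expectation on the right is $\int h(\hat v/w)\,d\mu(w)$, where $h(u)=\int|V(u/y)|^{-2}\vartheta_{a+b}(y)\,dm(y)$ and $h(1)=G_{a+b}$. By (5.3) and (5.8), the variable
$$\xi=\operatorname{Re}\big(\bar\omega(T-\mu_K)\big)/\sigma_n$$
has mean $O(1/K)$ and variance $1+O(\sqrt{\hat D})$.

The summands are bounded, with variance bounded below. The mean central limit theorem [Goldstein (2010)] therefore couples their standardized sum to $Z$ with $\mathbb L_1$ error $O(n^{-1/2})$. Interpolation with the bounded moments of order $2p$ gives an $\mathbb L_p$ error $O(n^{-c})$. Since $\sqrt{\hat D}\ge1/K$, this coupling satisfies
$$\|\xi-Z\|_p\le C\sqrt{\hat D}. \tag{5.11}$$

*Reduction to two frequencies.* Apply Proposition 2.1 to $\tilde f$. The remainder has $\mathbb L_p$ norm at most $n^{-2\rho+o(1)}$. By (5.7), the frequencies $|k|<K$ contribute at most
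$$CK^{5/2}n^{-1/2}\sum_{1\le k<K}e^{bk^2-ak}\le Ce^{-cK}S_n .$$
The frequencies $|k|\ge K+2$ contribute $O(e^{-cK}B_n)$. Using also (5.10), we find that, up to negligible terms, $H(f)-H(\tilde f)$ equals
$$2q^{K^2}|\ell_K|\operatorname{Re}\big(\bar\omega(\tilde\mu_K-\mu_K)\big)+2q^{(K+1)^2}\operatorname{Re}\big((\tilde\mu_{K+1}-\mu_{K+1})\ell_{-K-1}\big). \tag{5.12}$$

*Regime I.* By (5.4), (5.7) and (5.8),
$$\tilde\mu_{K+1}-\mu_{K+1}=-c_1\hat v^{-1}(T-\mu_K)+\Delta,$$
where $\Delta$ is determined by the pilot sample and $|\Delta|\le\hat D$. The term in $T-\mu_K$ contributes $O(w_{K+1}\sigma_n)$, which is negligible.

The norm $\|sZ+t\|_p$ is nondecreasing in $|s|$ and $|t|$. By (5.6) and (5.11), the rest of (5.12) has norm at most
$$(1+o(1))e^{-x}\Big(\|S_nZ+w_{K+1}\hat D\|_p+CS_n\sqrt{\hat D}\Big).$$
By (5.9), and since $x^se^{-x}$ is bounded for each $s\ge0$, this is at most
$$(1+o(1))e^{-x}\|S_nZ+xB_n\|_p+CK^{-1/2}(S_n+B_n)\le(1+o(1))r_n .$$

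*Regime II.* The second term of (5.12) is $O(KB_n)=O(e^{-cK}A_n)=o(r_n)$. Put $s=\operatorname{Re}(\bar\omega(\mu_K-\hat m))/\sigma_n$, so that $|s|\le\tau$. Then
$$\operatorname{Re}\big(\bar\omega(\tilde\mu_K-\mu_K)\big)=\sigma_n\big(\psi_\tau(s+\xi)-s\big).$$
By (5.6), (5.11) and the properties of $\psi_\tau$, the first term of (5.12) has norm at most
$$(1+o(1))e^{-x}\Big(S_nM(\tau)+Cw_K\hat D^{3/2}\log K\Big).$$
Now $\tau=(K\hat D/\kappa)A_n/S_n$, and $M$ is nondecreasing and $1$-Lipschitz. By (5.9), the last display is at most
$$(1+o(1))e^{-x}S_nM(xA_n/S_n)+CA_nK^{-1/2}\log K\le(1+o(1))r_n .$$
This proves the upper bound in both regimes. □

**Proof of Theorem 4.1: lower bound.** Fix $x>0$ and $0<\epsilon<1/4$. Consider the polynomials
$$\Pi(u)=(1-ru)\prod_{j=1}^{J-1}(1-q^{2j}u),\qquad\Lambda(u)=\prod_{j=1}^J(1+Q^{2j-1}u)=\sum_{j=0}^J\Lambda_ju^j .$$
By bounded convergence, we can fix $r\in(0,1)$ and $J$ so that the numbers
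$$\theta=\int|P/\Pi|^2\,dm,\qquad I=\int|\Lambda/V|^2\,dm$$
are both within $\epsilon$ of $1$.

*The hypotheses.* Put $\nu=\kappa x/K$ and $W(z)=z^K\overline{\Pi(z)}/\Pi(z)$, which has modulus one on the circle. For real $s,t$ with $|s|+|t|\le1-\epsilon$, let $\phi(z)=s+tz$ and
$$h^{s,t}=|\Pi|^{-2}\operatorname{Re}\frac{1+\phi W}{1-\phi W}+2s\operatorname{Re}\sum_{j=1}^J\Lambda_jQ^{K^2-(K-j)^2}z^{K-j},$$
$$\mu^{s,t}=\Big(1-\nu\int|\Pi|^{-2}dm\Big)\delta_1+\nu h^{s,t}\,dm .$$
The first term of $h^{s,t}$ is bounded below by a positive constant, and the second is $O(e^{-cK})$. Hence $\mu^{s,t}$ is nonnegative for large $n$.

The first term of $h^{s,t}$ equals
$$|\Pi|^{-2}+2\operatorname{Re}\sum_{i\ge1}\phi^iz^{iK}\,\overline\Pi^{\,i-1}\Pi^{-i-1}.$$
The summand $i=1$ is $\phi z^K\Pi^{-2}$. For $i\ge2$, all frequencies are at least $iK-(i-1)J\ge K+2$. Therefore $\mu^{s,t}$ has mass one. For $k\ge0$, the differences $\Delta_k=\mu^{s,t}_k-\mu^{0,0}_k$ are
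$$\Delta_k=\begin{cases}0&k<K-J,\\ \nu s\Lambda_jQ^{K^2-(K-j)^2}&k=K-j,\ 0\le j\le J,\\ \nu(t-2\Pi'(0)s)&k=K+1,\\ O(\nu)&k\ge K+2.\end{cases} \tag{5.13}$$

*The observations.* Put $u=\nu s/\sigma_n=xsA_n/S_n$. By (5.5) and (5.13), uniformly on the circle,
$$g^{s,t}=g^{0,0}+un^{-1/2}\chi_n+o(n^{-1/2}),\qquad\chi_n=\sqrt{2G_{a+b}}\operatorname{Re}(z^K\overline\Lambda). \tag{5.14}$$
Since $g^{0,0}\to G_{a+b}|V|^2$ uniformly, the Riemann–Lebesgue lemma gives $\int\chi_n^2/g^{0,0}\,dm\to I$. For fixed $u$ and $t$, the log-likelihood ratio with respect to $g^{0,0}$ is thus
$$u\Gamma_n-Iu^2/2+o_{\mathbb P}(1),\qquad\Gamma_n\Rightarrow\mathcal N(0,I).$$
In the limit experiment, one observes $u+I^{-1/2}Z$ and learns nothing about $t$.

*The entropies.* The measure $\mu^{0,0}$ tends to $\delta_1$. By Hurwitz's theorem, the zero of Lemma 5.2 exists for this measure and tends to $-q$. It is unique and $F$ has real coefficients, so it equals $-qe^{-\eta}$.

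Since $D(\mu^{0,0},1)=\nu\theta$, the lemma gives $K\eta\to x\theta$. Hence $\ell_k\sim-(-q)^ke^{-x\theta}/k$ for $k=K,K+1$. We insert (5.13) in Proposition 2.1. The frequencies below $K$ contribute $O(e^{-cK}A_n|s|)$. Those above $K+1$ and the remainder contribute $o(B_n)$. As $B_n=o(A_n)$ and $xA_ns=S_nu$, we obtain
$$(-1)^K\big(H(f^{s,t})-H(f^{0,0})\big)=e^{-x\theta}(S_nu-xB_nt)+o(A_n|s|+B_n). \tag{5.15}$$

*Conclusion.* We use the asymptotic minimax theorem [Le Cam (1986), Chapter 7]: if the experiments converge and the normalized targets converge pointwise, the lower limit of the normalized minimax risks is at least the minimax risk in the limit experiment.

It suffices to prove $\liminf R_n/r_n\ge1$ along subsequences that stay in one regime and on which $A_n/S_n\to\lambda\in[0,\infty]$ and $S_n/(S_n+B_n)\to\pi_0\in[0,1]$.

(a) *Regime II with $\lambda=0$.* Take $x=1$, $s=\pm(1-\epsilon)$ and $t=0$. By (5.14), the total variation distance between the two sample laws tends to zero. By (5.15),
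$$\liminf R_n/A_n\ge(1-\epsilon)e^{-\theta}.$$
Let $\epsilon\to0$ and use $r_n\le A_n/e$.

(b) *Regime II with $\lambda>0$.* Take $t=0$. Each $u$ with $|u|<(1-\epsilon)x\lambda$ is admissible for large $n$, and $B_n=o(S_n)$. Hence
$$\liminf R_n/S_n\ge e^{-x\theta}I^{-1/2}M\big(I^{1/2}(1-\epsilon)x\lambda\big).$$
Let $\epsilon\to0$ and maximize over $x$. The result is $\sup_{x>0}e^{-x}M(x\lambda)=\lim r_n/S_n$.

(c) *Regime I.* Here $\lambda=\infty$, so every real $u$ is eventually admissible together with $t=\pm(1-2\epsilon)$. After division by $S_n+B_n$, the target (5.15) tends to $e^{-x\theta}(\pi_0u-(1-\pi_0)xt)$.

In the limit experiment, give $u$ a centered Gaussian prior and $t$ an independent uniform sign. The posterior law of the target is symmetric about its mean, so this mean is a Bayes estimator. Letting the prior variance tend to infinity yields
$$\liminf\frac{R_n}{S_n+B_n}\ge e^{-x\theta}\big\|\pi_0I^{-1/2}Z+(1-\pi_0)x(1-2\epsilon)\big\|_p .$$
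Let $\epsilon\to0$ and maximize over $x$. The result is $\lim r_n/(S_n+B_n)$. This completes the proof of Theorem 4.1. □

**Proof of Corollary 4.1.** Let $t_n=q^{K^2}\sigma_n+q^{(K+1)^2}$. The projection estimator on the frequencies $|k|\le K$ gives $R_n^*\le Ct_n$.

For the reverse bound, compare the uniform mixing density with $1+\min(1,\sigma_n)\operatorname{Re}z^K$ and with $1+\operatorname{Re}z^{K+1}$. The two-point argument of Section 5.1 and (5.5) give $R_n^*\ge ct_n/K$.

By Theorem 4.1 and (5.5), $R_n=K^{O(1)}q^Kt_n$. The claim follows from $K=\sqrt{\log n/(2(a+b))}+O(1)$. □
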